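\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\usepackage{fullpage}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pmin}{p_{\min}}

\begin{document}

\title{A short proof of Talagrand's variance bound on finite product spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Talagrand's inequality bounds the variance of a function of independent bits by the
$L^1$ and $L^2$ norms of its influences. Kiss extended it to independent, identically
distributed variables with finitely many values, with a constant of order
$\log(1/\pmin)$, where $\pmin>0$ is the smallest probability of a value. The usual
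proofs rest on a hypercontractive inequality.

We give a self-contained proof of this extension in about a page. It uses no
hypercontractivity, no semigroup and no orthogonal expansion. Its tools are a
telescoping sum, one linear equation, and the inequalities of Cauchy--Schwarz and
Jensen. The constant is explicit, and in the form we prove it is optimal up to an
additive universal constant.
\end{abstract}

\section{Introduction and statement of results}

\subsection{Statement of the main results}

Let $\Omega$ be a finite set and let $\mu$ be a probability measure on $\Omega$ with
\[
  \pmin=\min_{\omega\in\Omega}\mu(\{\omega\})>0 .
\]
We write $\E$ for the expectation and $\|\cdot\|_q$ for the $L^q$ norm under the product
measure $\mu^n$. For $f:\Omega^n\to\mathbb{C}$, put $\Var(f)=\E|f-\E f|^2$ and
\[
  \E_i f(x)=\sum_{\omega\in\Omega}
  f(x_1,\ldots,x_{i-1},\omega,x_{i+1},\ldots,x_n)\,\mu(\{\omega\}),
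  \qquad \Delta_i f=f-\E_i f .
\]
The function $\Delta_i f$ is called the influence of the $i$th variable. Logarithms are
natural, and in the sums below a term with $\Delta_i f\equiv0$ is read as $0$.

The Efron--Stein inequality \cite{ES} says that $\Var(f)\le\sum_i\|\Delta_i f\|_2^2$.
For $|\Omega|=2$, Talagrand \cite{Tal} found that a logarithm can be gained whenever
$\|\Delta_i f\|_1$ is much smaller than $\|\Delta_i f\|_2$. His bound implies the
Kahn--Kalai--Linial theorem \cite{KKL}. Kiss proved the following version for all finite
$\Omega$; see also \cite[Theorem 5.2]{KM} and \cite{CL}.

\begin{thm}[Theorem 1.3 of \cite{Kiss}]\label{thm:kiss}
There is a universal constant $K$ such that, for all $(\Omega,\mu)$ as above, all $n$ and
all $f:\Omega^n\to\mathbb{C}$,
\begin{equation}\label{eq:kiss}
  \Var(f)\le K\log(1/\pmin)\sum_{i=1}^n
  \frac{\|\Delta_i f\|_2^2}{\log\bigl(e\|\Delta_i f\|_2/\|\Delta_i f\|_1\bigr)} .
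\end{equation}
\end{thm}

The purpose of this note is to give a simpler proof. We obtain the theorem in the
following explicit form.

\begin{thm}\label{thm:main}
Let $\mu$ be a probability measure on a finite set $\Omega$ with $\pmin>0$. For all $n$
and all $f:\Omega^n\to\mathbb{C}$,
\begin{equation}\label{eq:main}
  \Var(f)\le\bigl(3+\log(1/\pmin)\bigr)\sum_{i=1}^n
  \frac{\|\Delta_i f\|_2^2}{\log\bigl(1+\|\Delta_i f\|_2^2/\|\Delta_i f\|_1^2\bigr)} .
\end{equation}
In particular, \eqref{eq:kiss} holds with $K=8$.
\end{thm}

\begin{rem}
If $|\Omega|\ge2$, the factor $3+\log(1/\pmin)$ in \eqref{eq:main} exceeds the best possible
one by less than $5$. Indeed, let $\omega$ have mass $p=\pmin$, and let $f$ be the
indicator of $\{x_1=\omega\}$. Then $\Var(f)=\|\Delta_1f\|_2^2=p(1-p)$ and
$\|\Delta_1f\|_1=2p(1-p)$, while the other influences vanish. So any valid factor is at
least $\log\bigl(1+\frac1{4p(1-p)}\bigr)>\log(1/p)-\log4$.
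\end{rem}

\subsection{Background and comparison with earlier proofs}

Talagrand expands $f$ in an orthonormal basis, controls the low degrees by
hypercontractivity and symmetrization, and optimizes a cut-off between low and high
degrees. Kiss \cite{Kiss} adapts these steps to general $\Omega$, starting from a
hypercontractive estimate for the uniform measure. Kalai and Mossel \cite{KM} follow the
same plan with the Efron--Stein decomposition and Wolff's hypercontractive bounds
\cite{Wolff}.

The shortest earlier proof known to us is the semigroup argument of Benjamini, Kalai and
Schramm \cite{BKS} and of Cordero-Erausquin and Ledoux \cite{CL}; see \cite{Led,Mit} for
expositions and \cite{CCZ} for a recent use. It writes the variance as a time integral,
applies hypercontractivity at each time, interpolates the resulting norms between $L^1$
and $L^2$, and estimates the integral. To get \eqref{eq:kiss} in this way one must also
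establish hypercontractivity at a rate of order $1/\log(1/\pmin)$. This is usually done
by tensorizing the logarithmic Sobolev inequality of Diaconis and Saloff-Coste
\cite[Theorem A.1]{DSC} and applying Gross's theorem \cite{Gross}.

There are also arguments that use a logarithmic Sobolev inequality directly. Falik and
Samorodnitsky \cite{FS} and Rossignol \cite{Ros} combine it with a martingale
decomposition to obtain influence and threshold bounds. Kelman, Khot, Kindler, Minzer and
Safra \cite{KKKMS} combine it with random restrictions and Fourier analysis to prove
Talagrand's theorem on the uniform cube.

\medskip

We finish with an outline of our proof and the origin of its parts. Let
$L=\sum_i\Delta_i$. We start, as Talagrand does, from the identity
\[
  \Var(f)=\sum_{i=1}^n\langle\Delta_i f,L^{-1}\Delta_i f\rangle .
\]
It appears in Fourier notation in \cite{Tal,Kiss} and in operator notation in \cite{CE}.
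Our bound for a single term plays the role of Proposition 2.3 of \cite{Tal}. Related
bounds for negative powers of a generator go back to Feissner \cite{Fei} and to Bakry and
Meyer \cite{BM}.

The one estimate we need is Lemma \ref{lem:weight}, which bounds multiplication by
$\log(w/\E w)$ by a multiple of $L$, for any positive weight $w$. This is the logarithmic
Sobolev inequality in the dual form that goes back to Federbush \cite{Fed} and Gross
\cite{Gross}. The statement is not new, and its best constant is found in \cite{DSC}. We
prove it in full. The telescoping sum in that proof is the standard way to tensorize
entropy, which \cite{Led} attributes to Kwapie\'n.

The simplification comes from staying in the dual form throughout. There the one-variable
inequality is an application of Cauchy--Schwarz, with no search for extremal functions.
Moreover, the single weight $w=1+|\Delta_i f|/\|\Delta_i f\|_1$ bounds the $i$th term at
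once. This removes the passage to hypercontractivity, the interpolation of norms, and the
time integral or degree cut-off. We have not seen this argument in the literature. None
of the results cited above is used in it.

\section{Proof of Theorem \ref{thm:main}}

Give the functions $\Omega^n\to\mathbb{C}$ the inner product
$\langle u,v\rangle=\E[u\overline v]$. The operators $\E_1,\ldots,\E_n$ are commuting
orthogonal projections, and hence so are $\Delta_1,\ldots,\Delta_n$. Therefore
$L=\sum_j\Delta_j$ is self-adjoint, commutes with each $\Delta_i$, and satisfies
\begin{equation}\label{eq:energy}
  \langle Lu,u\rangle=\sum_{j=1}^n\|\Delta_j u\|_2^2 .
\end{equation}
Throughout, $C=2+\log(1/\pmin)$.

\subsection{A weighted inequality}

\begin{lem}\label{lem:weight}
For all $w:\Omega^n\to(0,\infty)$ and $u:\Omega^n\to\mathbb{C}$,
\[
  \E\Bigl[|u|^2\log\frac{w}{\E w}\Bigr]\le C\,\langle Lu,u\rangle .
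\]
\end{lem}

\begin{proof}
We first note that
\begin{equation}\label{eq:scalar}
  \frac{1}{1-t/C}\le1+\frac{e^t-1}{C}\qquad\text{for all real } t\le C-2 .
\end{equation}
Indeed, $h(t)=(C-t)(e^t-1)-Ct$ has $h(0)=h'(0)=0$ and $h''(t)=(C-2-t)e^t$. So $h\ge0$ on
$(-\infty,C-2]$, and dividing by $C(C-t)>0$ gives \eqref{eq:scalar}.

Put $w_0=w$, and for $1\le j\le n$ put $w_j=\E_jw_{j-1}$ and $V_j=\log(w_{j-1}/w_j)$.
Since $w_n=\E w$, we have $\sum_jV_j=\log(w/\E w)$. Since $w_j$ does not depend on $x_j$,
we have $\E_je^{V_j}=1$. This forces $e^{V_j}\le1/\pmin$, that is, $V_j\le C-2$. Hence
\eqref{eq:scalar} gives $\E_j[(1-V_j/C)^{-1}]\le1$, and by Cauchy--Schwarz in the $j$th
variable,
\[
  |\E_ju|^2\le\E_j\bigl[(1-V_j/C)^{-1}\bigr]\;\E_j\bigl[(1-V_j/C)\,|u|^2\bigr]
  \le\E_j\bigl[(1-V_j/C)\,|u|^2\bigr].
\]
Taking expectations and rearranging, we get
\[
  \E\bigl[V_j|u|^2\bigr]\le C\bigl(\|u\|_2^2-\|\E_ju\|_2^2\bigr)=C\,\|\Delta_ju\|_2^2 .
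\]
Summing over $j$ and using \eqref{eq:energy} proves the lemma.
\end{proof}

\subsection{Completion of the proof of Theorem \ref{thm:main}}

\noindent\textbf{Step 1} (splitting the variance).
By \eqref{eq:energy}, the kernel of $L$ consists of the constants. As $L$ is self-adjoint
on a finite-dimensional space, its range consists of the functions of mean zero. Choose
$F$ with $LF=f-\E f$, and put $u_i=\Delta_iF$. Then $Lu_i=\Delta_iLF=\Delta_if$, and
\begin{equation}\label{eq:split}
  \Var(f)=\langle f,LF\rangle=\sum_{i=1}^n\langle\Delta_if,u_i\rangle .
\end{equation}

\noindent\textbf{Step 2} (bounding one term).
Fix $i$, and write $g=\Delta_if$, $u=u_i$ and $a=\langle g,u\rangle$. Since $g=Lu$ and
$\Delta_iu=u$, identity \eqref{eq:energy} gives
\[
  a=\langle Lu,u\rangle\ge\|u\|_2^2 .
\]
We may assume that $a>0$, so that $g\not\equiv0$. Put $s=|g|/\|g\|_1$, so that $\E s=1$.
Lemma \ref{lem:weight} with $w=1+s$ yields
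\begin{equation}\label{eq:u}
  \E\bigl[|u|^2\log(1+s)\bigr]\le Ca+(\log2)\|u\|_2^2\le(C+1)\,a .
\end{equation}
The function $\varphi(t)=\int_0^1(1+t)^\theta\,d\theta$ is concave on $[0,\infty)$ and
satisfies $\varphi(t)\log(1+t)=t$. By Cauchy--Schwarz, followed by Jensen's inequality
for the probability measure $s\,d\mu^n$ and by \eqref{eq:u},
\[
  \frac{a^2}{\|g\|_1^2}\le\bigl(\E[s|u|]\bigr)^2
  \le\E\bigl[s\,\varphi(s)\bigr]\;\E\bigl[|u|^2\log(1+s)\bigr]
  \le\varphi\bigl(\E[s^2]\bigr)\,(C+1)\,a .
\]
Since $\E[s^2]=\|g\|_2^2/\|g\|_1^2$, this says that
\[
  a\le(C+1)\,\frac{\|g\|_2^2}{\log\bigl(1+\|g\|_2^2/\|g\|_1^2\bigr)} .
\]
Inserting this into \eqref{eq:split} proves \eqref{eq:main}.

\medskip
\noindent\textbf{Step 3} (the constant in \eqref{eq:kiss}).
If $|\Omega|=1$, both sides of \eqref{eq:kiss} vanish. Otherwise $\pmin\le1/2$, so
$3+\log(1/\pmin)\le(1+3/\log2)\log(1/\pmin)$. For
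$r=\|\Delta_if\|_2/\|\Delta_if\|_1\ge1$ we have
$\log(1+r^2)\ge\log(2r)\ge(\log2)\log(er)$. As $(1+3/\log2)/\log2<8$, inequality
\eqref{eq:main} implies \eqref{eq:kiss} with $K=8$. This proves Theorem \ref{thm:main},
and with it Theorem \ref{thm:kiss}. \qed

\begin{thebibliography}{99}

\bibitem{BM} D.~Bakry and P.-A.~Meyer. Sur les in\'egalit\'es de Sobolev logarithmiques,
I and II. In \emph{S\'eminaire de Probabilit\'es XVI}, Lecture Notes in Math.\ 920.
Springer, 1982.

\bibitem{BKS} I.~Benjamini, G.~Kalai and O.~Schramm. First passage percolation has
sublinear distance variance. \emph{Ann. Probab.}, 31:1970--1978, 2003.

\bibitem{CCZ} Z.~Chen, Z.~Chen and X.~Zhang. Discrete isoperimetric inequalities via
curvature. arXiv:2609.24687, 2026.

\bibitem{CE} D.~Cordero-Erausquin and A.~Eskenazis. Talagrand's influence inequality
revisited. \emph{Anal. PDE}, 16:571--612, 2023.

\bibitem{CL} D.~Cordero-Erausquin and M.~Ledoux. Hypercontractive measures, Talagrand's
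inequality, and influences. arXiv:1105.4533, 2011.

\bibitem{DSC} P.~Diaconis and L.~Saloff-Coste. Logarithmic Sobolev inequalities for
finite Markov chains. \emph{Ann. Appl. Probab.}, 6:695--750, 1996.

\bibitem{ES} B.~Efron and C.~Stein. The jackknife estimate of variance.
\emph{Ann. Statist.}, 9:586--596, 1981.

\bibitem{FS} D.~Falik and A.~Samorodnitsky. Edge-isoperimetric inequalities and
influences. \emph{Combin. Probab. Comput.}, 16:693--712, 2007.

\bibitem{Fed} P.~Federbush. Partially alternate derivation of a result of Nelson.
\emph{J. Math. Phys.}, 10:50--52, 1969.

\bibitem{Fei} G.~F.~Feissner. Hypercontractive semigroups and Sobolev's inequality.
\emph{Trans. Amer. Math. Soc.}, 210:51--62, 1975.

\bibitem{Gross} L.~Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.},
97:1061--1083, 1975.

\bibitem{KKL} J.~Kahn, G.~Kalai and N.~Linial. The influence of variables on Boolean
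functions. In \emph{Proc. 29th FOCS}, pages 68--80, 1988.

\bibitem{KM} G.~Kalai and E.~Mossel. Sharp thresholds for monotone non Boolean functions
and social choice theory. arXiv:1011.3566, 2010.

\bibitem{KKKMS} E.~Kelman, S.~Khot, G.~Kindler, D.~Minzer and M.~Safra. Theorems of KKL,
Friedgut, and Talagrand via random restrictions and log-Sobolev inequality. In
\emph{ITCS 2021}, LIPIcs 185, pages 26:1--26:17, 2021.

\bibitem{Kiss} D.~Kiss. A note on Talagrand's variance bound in terms of influences.
arXiv:1007.0677, 2010.

\bibitem{Led} M.~Ledoux. Four Talagrand inequalities under the same umbrella.
arXiv:1909.00363, 2019.

\bibitem{Mit} K.~Mittal. A short proof of the Kahn--Kalai--Linial inequality. Note,
\url{https://www.cs.princeton.edu/~kmittal/papers/KKL.pdf}.

\bibitem{Ros} R.~Rossignol. Threshold for monotone symmetric properties through a
logarithmic Sobolev inequality. \emph{Ann. Probab.}, 34:1707--1725, 2006.

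\bibitem{Tal} M.~Talagrand. On Russo's approximate zero-one law. \emph{Ann. Probab.},
22:1576--1587, 1994.

\bibitem{Wolff} P.~Wolff. Hypercontractivity of simple random variables.
\emph{Studia Math.}, 180:219--236, 2007.

\end{thebibliography}

\end{document}
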